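\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\title{A short proof of the kernel theorems in decoupled doubling\\ for M-matrix algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decoupled doubling algorithm (dADDA) of Guo, Chu and Liang. It applies to algebraic Riccati equations whose coefficients form a nonsingular or an irreducible singular M-matrix, with the constant and quadratic coefficients given by nonnegative full rank factorizations. The algorithm rests on three theorems: the doubling iterates have a decoupled form, the kernels of this form are nonsingular M-matrices, and the kernels have explicit triplet representations. We deduce all three from one linear two-point recurrence. Inserting a constant sequence gives the triplets, summing the recurrence leads to the nonsingularity, and joining two solutions gives the doubling step. The proof covers the critical case and the whole admissible range of the two parameters. It quotes only textbook facts on nonnegative matrices, and uses neither the Sherman--Morrison--Woodbury formula, nor the theory of the doubling algorithm, nor the existence of a solution of the Riccati equation.
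\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times m}$, $D\in\R^{n\times n}$ and $B,C^{\T}\in\R^{m\times n}$. The equation
\begin{equation}\label{eq:mare}
XCX-XD-AX+B=0
\end{equation}
is called an M-matrix algebraic Riccati equation (MARE) when
\[
W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}
\]
is an M-matrix that is either nonsingular, or singular and irreducible. It then has a minimal nonnegative solution $X$ \cite{Guo01}, which is the solution required in transport theory and in fluid queue models. Standard methods for computing $X$ are the structure-preserving doubling algorithm \cite{GLX06,GIM07} and its two-parameter version, the alternating-directional doubling algorithm (ADDA) \cite{WWL12}. Each step inverts M-matrices. The GTH-like algorithm \cite{AXY02} does this to high entrywise accuracy once a triplet representation is known, and triplets for the doubling steps were supplied by Nguyen and Poloni \cite{NP15} and by Xue and Li \cite{XL17}.

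For $B$ and $C$ with nonnegative low-rank factors, Guo, Chu and Liang \cite{GCL20} express the ADDA iterates through two small kernels $I-Y_kZ_k$ and $I-Z_kY_k$. They prove that the kernels are nonsingular M-matrices and find their triplet representations. These results, Theorems~2.1, 2.2 and~2.5 of \cite{GCL20}, are obtained by three separate inductions. The first is referred to \cite{GCLL20}, where the Sherman--Morrison--Woodbury formula (SMWF) is applied repeatedly. The second combines the SMWF and a block factorization with the theorem that the matrices inverted by the ADDA are nonsingular M-matrices. The third passes through separate computations for $k=0$ and $k=1$, a family of auxiliary identities, and permutations of $4\times4$ block matrices.

The closest later work is by Guo and Liang \cite{GL21,GL25}, who found the block Toeplitz structure behind the decoupled form. In particular, \cite[Theorem~2.3]{GL25} recovers the formula for the approximate solution $H_k$ by induction along a fixed-point iteration. That theorem is stated for general coefficients, under nonsingularity and spectral separation assumptions, and does not concern signs or triplets. We know of no proof of the M-matrix property or of the triplet formulae other than that in \cite{GCL20}.

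In this paper we prove the three theorems together, under their original assumptions. The kernels are the Schur complements of the linear system to which a two-point recurrence reduces, and each theorem is an elementary property of that recurrence. One variation-of-constants formula (Lemma~\ref{lm:sweep}) replaces the block computations. The invertibility of the matrices in the ADDA, which is an input in \cite{GCL20}, becomes a consequence.

The statements, including the triplet vectors, belong to \cite{GCL20}, whose notation we largely keep. Several ingredients are also known. Our recurrence is the generalized Cayley transformation of \cite{WWL12} written as a difference equation. Formula \eqref{eq:hankel} is the Toeplitz structure of \cite{GL21,GL25} with one index reversed. Viewing a doubling step as the joining of two intervals is classical in scattering and control theory \cite{Red62,And78}; see \cite{BNP18} for a probabilistic version for fluid queues and \cite{Pol20} for a survey. Our contribution is to read the triplets and the nonsingularity off the recurrence, and thereby to obtain a short self-contained proof of the whole result.

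Section~\ref{ssec:recurrence} reduces the recurrence to the kernels. The triplet representations follow in Section~\ref{ssec:triplet}, the M-matrix property in Section~\ref{ssec:mmatrix} and the decoupled form in Section~\ref{ssec:decoupled}. A critical example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notations}
Inequalities are entrywise, $\rho(\cdot)$ is the spectral radius, $\otimes$ is the Kronecker product, and $\one_N$ is the vector of $N$ ones. Semicolons stack vectors vertically, blocks are numbered from $0$, and empty sums are zero. A Z-matrix is a square matrix with nonpositive off-diagonal entries. The matrix $sI-P$ with $P\ge0$ is an M-matrix if $s\ge\rho(P)$, and a nonsingular one if $s>\rho(P)$. A \emph{triplet representation} of an M-matrix $M$ is $(\off(M),u,v)$, where $\off(M)=\diag(M)-M$, $u>0$ and $v=Mu\ge0$.

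We quote only the following facts \cite[Chapters~2 and~6]{BP94}.
\begin{enumerate}
\item[(F1)] A square matrix $P\ge0$ has a nonnegative eigenvector for the eigenvalue $\rho(P)$. If $Pe\le e$ for some $e>0$, then $\rho(P)\le1$.
\item[(F2)] A Z-matrix $M$ with $Me>0$ for some $e>0$ is a nonsingular M-matrix, and $M^{-1}\ge0$.
\item[(F3)] A nonsingular or an irreducible singular M-matrix $M$ satisfies $Me\ge0$ for some $e>0$.
\end{enumerate}

\section{Decoupled ADDA from a two-point recurrence}\label{sec:main}

Our standing assumptions are those of \cite{GCL20}:
\begin{enumerate}
\item[(A1)] $W$ is a nonsingular or an irreducible singular M-matrix;
\item[(A2)] $B=B_lB_r^{\T}$ and $C=C_lC_r^{\T}$, where $B_l\in\R^{m\times p}$, $B_r\in\R^{n\times p}$, $C_l\in\R^{n\times q}$ and $C_r\in\R^{m\times q}$ are nonnegative and of full column rank;
\item[(A3)] $\alpha,\beta\ge0$, $\gamma:=\alpha+\beta>0$, and $\alpha a_{ii}\le1$, $\beta d_{jj}\le1$ for all diagonal entries of $A$ and $D$.
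\end{enumerate}
By (F3), applied to $W$ and $W^{\T}$, there are positive vectors $u_1\in\R^n$, $u_2\in\R^m$ and $\pi\in\R^{n+m}$ with
\begin{equation}\label{eq:uv}
v_1:=Du_1-Cu_2\ge0,\qquad v_2:=Au_2-Bu_1\ge0,\qquad \pi^{\T}W\ge0 .
\end{equation}
We fix any such vectors.

Write $A_\tau=I+\tau A$ and $D_\tau=I+\tau D$. In the scaling of \cite{XL17}, the ADDA starts from
\begin{equation}\label{eq:initial}
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=\begin{bmatrix}D_\alpha&-\beta C\\-\alpha B&A_\beta\end{bmatrix}^{-1}
\begin{bmatrix}D_{-\beta}&\alpha C\\\beta B&A_{-\alpha}\end{bmatrix}
\end{equation}
and continues with
\begin{equation}\label{eq:adda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
The existence of these inverses will be part of Theorem~\ref{thm:decoupled}.

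From \eqref{eq:uv} we have $D_\alpha u_1\ge u_1>0$ and $A_\beta u_2\ge u_2>0$, so $D_\alpha^{-1}\ge0$ and $A_\beta^{-1}\ge0$ by (F2). Also $D_{-\beta}\ge0$ and $A_{-\alpha}\ge0$ by (A3). Hence all the following matrices, from which the dADDA is built, are nonnegative:
\begin{align*}
D_{\alpha,\beta}&=D_\alpha^{-1}D_{-\beta},& W_j&=D_{\alpha,\beta}^{\,j}D_\alpha^{-1}C_l,& Q_j^{\T}&=B_r^{\T}D_\alpha^{-1}D_{\alpha,\beta}^{\,j},& Y_0&=\alpha Q_0^{\T}C_l,\\
A_{\alpha,\beta}&=A_\beta^{-1}A_{-\alpha},& U_j&=A_{\alpha,\beta}^{\,j}A_\beta^{-1}B_l,& V_j^{\T}&=C_r^{\T}A_\beta^{-1}A_{\alpha,\beta}^{\,j},& Z_0&=\beta V_0^{\T}B_l,
\end{align*}
and, with $\check W_k=[W_0,\dots,W_{2^k-1}]$ and $\check Q_k,\check U_k,\check V_k$ formed in the same way,
\begin{equation}\label{eq:YZ}
Y_{k+1}=\begin{bmatrix}0&Y_k\\Y_k&\gamma\check Q_k^{\T}\check W_k\end{bmatrix},\qquad
Z_{k+1}=\begin{bmatrix}0&Z_k\\Z_k&\gamma\check V_k^{\T}\check U_k\end{bmatrix}.
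\end{equation}
The \emph{kernels} are $I-Y_kZ_k$ and $I-Z_kY_k$. Throughout, $k\ge0$ and $N=2^k$. We shall also need the nonnegative vectors $r_1^{(k)}$ and $r_2^{(k)}$ whose $i$th blocks, for $0\le i<N$, are
\[
(r_1^{(k)})_i=\alpha Q_0^{\T}v_1+\gamma\sum_{t=0}^{i-1}Q_t^{\T}D_\alpha^{-1}v_1,\qquad
(r_2^{(k)})_i=\beta V_0^{\T}v_2+\gamma\sum_{t=0}^{i-1}V_t^{\T}A_\beta^{-1}v_2 .
\]

\subsection{The recurrence and its reduction}\label{ssec:recurrence}

For any sequence, a bar denotes the weighted mean of neighbouring terms: $\bar x_i=(\beta x_i+\alpha x_{i+1})/\gamma$. A \emph{trajectory} of length $N$ consists of $x_0,\dots,x_N\in\R^n$ and $y_0,\dots,y_N\in\R^m$ with
\begin{equation}\label{eq:rec}
D_\alpha x_{i+1}=D_{-\beta}x_i+\gamma C\bar y_i,\qquad
A_\beta y_i=A_{-\alpha}y_{i+1}+\gamma B\bar x_i\qquad(0\le i<N).
\end{equation}
We call $(x_0,y_N)$ its \emph{data}. The two equations interact only through $B_r^{\T}\bar x_i$ and $C_r^{\T}\bar y_i$. Replace these by arbitrary inputs $b_i\in\R^p$ and $c_i\in\R^q$, and allow a constant source, switched on or off by $\theta\in\{0,1\}$:
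\begin{equation}\label{eq:sweep}
D_\alpha x_{i+1}=D_{-\beta}x_i+\gamma(C_lc_i+\theta v_1),\qquad
A_\beta y_i=A_{-\alpha}y_{i+1}+\gamma(B_lb_i+\theta v_2).
\end{equation}
These are two independent \emph{sweeps}, one running forward from $x_0$ and the other backward from $y_N$. We stack their inputs and outputs as follows, with $c$ and $\hat c$ in reverse order:
\begin{align*}
b&=[b_0;\dots;b_{N-1}],& \hat b&=[B_r^{\T}\bar x_0;\dots;B_r^{\T}\bar x_{N-1}],\\
c&=[c_{N-1};\dots;c_0],& \hat c&=[C_r^{\T}\bar y_{N-1};\dots;C_r^{\T}\bar y_0].
\end{align*}

\begin{lemma}\label{lm:sweep}
Under {\rm(A1)--(A3)}, the sweeps \eqref{eq:sweep} satisfy
\begin{equation}\label{eq:io}
\hat b=Y_kc+\check Q_k^{\T}x_0+\theta r_1^{(k)},\qquad
\hat c=Z_kb+\check V_k^{\T}y_N+\theta r_2^{(k)},
\end{equation}
and, when $\theta=0$,
\begin{equation}\label{eq:ends}
x_N=D_{\alpha,\beta}^Nx_0+\gamma\check W_kc,\qquad
y_0=A_{\alpha,\beta}^Ny_N+\gamma\check U_kb .
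\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi_t=0$ for $t<0$, $\Phi_0=Y_0$, and $\Phi_t=\gamma Q_0^{\T}W_{t-1}$ for $t>0$. Then
\begin{equation}\label{eq:hankel}
Y_k=[\Phi_{i+j+1-N}]_{i,j=0}^{N-1}.
\end{equation}
Indeed, this holds for $k=0$, and the right-hand side obeys \eqref{eq:YZ}: when $N$ is doubled, its four quarters are $0$, twice $[\Phi_{i+j+1-N}]$, and $[\Phi_{i+j+1}]=[\gamma Q_i^{\T}W_j]$. So the $i$th block of $Y_kc$ is $\sum_{t=0}^i\Phi_tc_{i-t}$.

The forward sweep has the solution
\[
x_i=D_{\alpha,\beta}^{\,i}x_0+\gamma\sum_{t=0}^{i-1}\bigl(W_tc_{i-1-t}+\theta D_{\alpha,\beta}^{\,t}D_\alpha^{-1}v_1\bigr),
\]
which for $i=N$ and $\theta=0$ is the first formula in \eqref{eq:ends}. Since $\beta D_\alpha+\alpha D_{-\beta}=\gamma I$, the sweep also gives $D_\alpha\bar x_i=x_i+\alpha(C_lc_i+\theta v_1)$. Multiplying by $Q_0^{\T}=B_r^{\T}D_\alpha^{-1}$ and inserting $x_i$, we get
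\[
B_r^{\T}\bar x_i=\sum_{t=0}^{i}\Phi_tc_{i-t}+Q_i^{\T}x_0+\theta(r_1^{(k)})_i ,
\]
the first formula in \eqref{eq:io}. The other two formulae follow by the substitution
\[
(x_i,\,c_i,\,D,\,B_r,\,C_l,\,v_1,\,\alpha,\,\beta)\ \longrightarrow\
(y_{N-i},\,b_{N-1-i},\,A,\,C_r,\,B_l,\,v_2,\,\beta,\,\alpha),
\]
which turns the forward sweep into the backward one, and $\bar x_i,W_j,Q_j,Y_k$ into $\bar y_{N-1-i},U_j,V_j,Z_k$.
\end{proof}

A trajectory is a pair of sweeps with $\theta=0$, $b=\hat b$ and $c=\hat c$. By \eqref{eq:io}, \emph{the trajectories with data $(x_0,y_N)$ therefore correspond one-to-one to the solutions of}
\begin{equation}\label{eq:reduced}
\begin{bmatrix}I&-Y_k\\-Z_k&I\end{bmatrix}\begin{bmatrix}b\\c\end{bmatrix}
=\begin{bmatrix}\check Q_k^{\T}x_0\\\check V_k^{\T}y_N\end{bmatrix}.
\end{equation}
A trajectory yields the solution $(\hat b,\hat c)$, and is recovered from it by running the sweeps.

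\subsection{Triplet representations}\label{ssec:triplet}

The vectors $\one_N\otimes B_r^{\T}u_1$ and $\one_N\otimes C_r^{\T}u_2$ are positive, because $B_r$ and $C_r$ have no zero column. Their images under the kernels come from a constant sequence.

\begin{theorem}[{\cite[Theorems~2.3 and~2.5]{GCL20}}]\label{thm:triplet}
Assume {\rm(A1)--(A3)}. For $k\ge0$, define the nonnegative vectors $v_1^{(k)}=\check Q_k^{\T}u_1+r_1^{(k)}$ and $v_2^{(k)}=\check V_k^{\T}u_2+r_2^{(k)}$. Then
\begin{equation}\label{eq:triplet-pre}
\begin{bmatrix}I&-Y_k\\-Z_k&I\end{bmatrix}
\begin{bmatrix}\one_N\otimes B_r^{\T}u_1\\\one_N\otimes C_r^{\T}u_2\end{bmatrix}
=\begin{bmatrix}v_1^{(k)}\\v_2^{(k)}\end{bmatrix},
\end{equation}
and consequently
\begin{equation}\label{eq:triplet}
\begin{aligned}
(I-Y_kZ_k)(\one_N\otimes B_r^{\T}u_1)&=v_1^{(k)}+Y_kv_2^{(k)}\ge0,\\
(I-Z_kY_k)(\one_N\otimes C_r^{\T}u_2)&=v_2^{(k)}+Z_kv_1^{(k)}\ge0.
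\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
As $D_\alpha-D_{-\beta}=\gamma D$ and $A_\beta-A_{-\alpha}=\gamma A$, the definitions \eqref{eq:uv} say that the constant sequences
\[
x_i=u_1,\qquad y_i=u_2,\qquad b_i=B_r^{\T}u_1,\qquad c_i=C_r^{\T}u_2
\]
satisfy \eqref{eq:sweep} with $\theta=1$. Here $\hat b=b$ and $\hat c=c$, so \eqref{eq:io} is \eqref{eq:triplet-pre}. Multiplying on the left by $\left[\begin{smallmatrix}I&Y_k\\Z_k&I\end{smallmatrix}\right]$ gives \eqref{eq:triplet}.
\end{proof}

By \eqref{eq:triplet} and (F1), we have $\rho(Y_kZ_k)=\rho(Z_kY_k)\le1$. Thus the kernels are M-matrices, with the triplet representations
\begin{gather*}
\bigl(\off(I-Y_kZ_k),\ \one_N\otimes B_r^{\T}u_1,\ v_1^{(k)}+Y_kv_2^{(k)}\bigr),\\
\bigl(\off(I-Z_kY_k),\ \one_N\otimes C_r^{\T}u_2,\ v_2^{(k)}+Z_kv_1^{(k)}\bigr).
\end{gather*}

\subsection{Kernels are nonsingular}\label{ssec:mmatrix}

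With $z_i=[x_i;y_i]$ and $J=\diag(I_n,-I_m)$, expanding $D_\tau$ and $A_\tau$ turns \eqref{eq:rec} into
\begin{equation}\label{eq:balance}
W(\beta z_i+\alpha z_{i+1})=J(z_i-z_{i+1})\qquad(0\le i<N).
\end{equation}
The right-hand side telescopes, as in the usual flow balance for a Markov chain.

\begin{theorem}[{\cite[Theorem~2.2]{GCL20}}]\label{thm:mmatrix}
Under {\rm(A1)--(A3)}, we have $\rho(Y_kZ_k)=\rho(Z_kY_k)<1$ for every $k\ge0$. That is, both kernels are nonsingular M-matrices.
\end{theorem}

\begin{proof}
It remains to exclude $\rho(Y_kZ_k)=1$. In that case (F1) provides $b\ge0$, $b\ne0$, with $Y_kZ_kb=b$. Together with $c=Z_kb\ge0$, it solves \eqref{eq:reduced} for the data $x_0=0$, $y_N=0$. The corresponding trajectory is nonnegative, since the sweeps preserve nonnegativity. Summing \eqref{eq:balance} and multiplying by $\pi^{\T}$, we obtain
\[
0\le\pi^{\T}W\sum_{i=0}^{N-1}(\beta z_i+\alpha z_{i+1})
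=\pi^{\T}J(z_0-z_N)=-\pi^{\T}\begin{bmatrix}x_N\\y_0\end{bmatrix}.
\]
As $\pi>0$, this forces $x_N=0$ and $y_0=0$. Hence $z_0=z_N=0$.

Now write \eqref{eq:balance} as $Pz_{i+1}=Rz_i$, where $P=I+\alpha JW$ and $R=I-\beta JW$. These matrices commute, so for $0\le i\le N$,
\[
P^iz_i=R^iz_0=0,\qquad R^{N-i}z_i=P^{N-i}z_N=0 .
\]
Every term in the binomial expansion of $(\beta P+\alpha R)^N=\gamma^NI$ contains $P^i$ or $R^{N-i}$ as a factor. Therefore $z_i=0$ for all $i$, and $b=\hat b=0$, a contradiction.
\end{proof}

\subsection{The decoupled form}\label{ssec:decoupled}

We finally identify the ADDA iterates with the map that sends the data of a trajectory to its other two end values.

\begin{theorem}[{\cite[Theorem~2.1]{GCL20}}]\label{thm:decoupled}
Under {\rm(A1)--(A3)}, all the inverses in \eqref{eq:initial} and \eqref{eq:adda} exist, and for every $k\ge0$,
\begin{equation}\label{eq:decoupled}
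\begin{aligned}
E_k&=D_{\alpha,\beta}^{2^k}+\gamma\check W_k(I-Z_kY_k)^{-1}Z_k\check Q_k^{\T},&
G_k&=\gamma\check W_k(I-Z_kY_k)^{-1}\check V_k^{\T},\\
F_k&=A_{\alpha,\beta}^{2^k}+\gamma\check U_k(I-Y_kZ_k)^{-1}Y_k\check V_k^{\T},&
H_k&=\gamma\check U_k(I-Y_kZ_k)^{-1}\check Q_k^{\T}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We take \eqref{eq:decoupled} as the definition of $E_k,F_k,G_k,H_k$ and verify \eqref{eq:initial} and \eqref{eq:adda}. By Theorem~\ref{thm:mmatrix}, the system \eqref{eq:reduced} has the unique solution
\[
b=(I-Y_kZ_k)^{-1}(\check Q_k^{\T}x_0+Y_k\check V_k^{\T}y_N),\qquad
c=(I-Z_kY_k)^{-1}(Z_k\check Q_k^{\T}x_0+\check V_k^{\T}y_N).
\]
So for every $k$ there is exactly one trajectory of length $N=2^k$ with given data, and by \eqref{eq:ends} it satisfies
\begin{equation}\label{eq:scatter}
\begin{bmatrix}x_N\\y_0\end{bmatrix}
=\begin{bmatrix}E_k&G_k\\H_k&F_k\end{bmatrix}\begin{bmatrix}x_0\\y_N\end{bmatrix}.
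\end{equation}

For $N=1$, the recurrence \eqref{eq:rec} reads
\[
\begin{bmatrix}D_\alpha&-\beta C\\-\alpha B&A_\beta\end{bmatrix}\begin{bmatrix}x_1\\y_0\end{bmatrix}
=\begin{bmatrix}D_{-\beta}&\alpha C\\\beta B&A_{-\alpha}\end{bmatrix}\begin{bmatrix}x_0\\y_1\end{bmatrix}.
\]
By uniqueness the matrix on the left is nonsingular, and comparison with \eqref{eq:scatter} gives \eqref{eq:initial}.

A trajectory of length $2N$ with data $(x_0,y_{2N})$ consists of two trajectories of length $N$, with data $(x_0,y_N)$ and $(x_N,y_{2N})$, that agree at the index $N$. By \eqref{eq:scatter}, they agree if and only if
\[
\begin{bmatrix}I&-G_k\\-H_k&I\end{bmatrix}\begin{bmatrix}x_N\\y_N\end{bmatrix}
=\begin{bmatrix}E_kx_0\\F_ky_{2N}\end{bmatrix}.
\]
This system has exactly one solution, because there is exactly one such trajectory of length $2N$. Hence $I-G_kH_k$ and $I-H_kG_k$ are nonsingular, and
\[
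x_N=(I-G_kH_k)^{-1}(E_kx_0+G_kF_ky_{2N}),\qquad
y_N=(I-H_kG_k)^{-1}(H_kE_kx_0+F_ky_{2N}).
\]
Insert these into the remaining relations $x_{2N}=E_kx_N+G_ky_{2N}$ and $y_0=H_kx_0+F_ky_N$ of the two halves. Comparing the coefficients of $x_0$ and $y_{2N}$ with those in \eqref{eq:scatter} for $k+1$ gives \eqref{eq:adda}.
\end{proof}

\begin{remark}
The three theorems remain true when (A1) is weakened to: $W$ is a Z-matrix and $W[u_1;u_2]\ge0$ for some $u_1,u_2>0$. These are the regular M-matrices of \cite{Guo13}; doubling for them is studied there and in \cite{LG15}. Only the vector $\pi$ may now be missing, and it served only to exclude $\rho(Y_kZ_k)=1$. Apply that argument instead to $W^{\T}$, with the factors $(C_r,C_l,B_r,B_l)$ in place of $(B_l,B_r,C_l,C_r)$ and with $\pi=[u_1;u_2]$. The sweeps with $\theta=0$ still preserve nonnegativity, and by \eqref{eq:YZ} the matrices $Y_k,Z_k$ become $Y_k^{\T},Z_k^{\T}$. Thus $\rho(Y_kZ_k)=\rho(Y_k^{\T}Z_k^{\T})\ne1$, as required.
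\end{remark}

\section{An Example}\label{sec:example}

If $\beta d_{jj}<1$ for all $j$, then $D_{\alpha,\beta}$ has no zero row, so $v_1^{(k)}\ge\check Q_k^{\T}u_1>0$. Theorem~\ref{thm:mmatrix} then follows at once from \eqref{eq:triplet} and (F2), and the same is true if $\alpha a_{ii}<1$ for all $i$. The usual choice in the ADDA, however, makes both parameters maximal. The next example, computed exactly, shows that this shortcut can then fail.

\begin{example}[Scalar critical case]
Let $m=n=1$, and let $A$, $D$, the four factors, $u_1$, $u_2$, $\alpha$ and $\beta$ all equal $1$. Then \eqref{eq:mare} is $(X-1)^2=0$, and $v_1=v_2=0$, $A_{\alpha,\beta}=D_{\alpha,\beta}=0$. In \eqref{eq:hankel} we have $\Phi_0=\Phi_1=\frac12$, all other $\Phi_t$ vanish, and $Z_k=Y_k$. For $k\ge2$,
\[
I-Y_kZ_k=\frac14\begin{bmatrix}3&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{bmatrix},\qquad
v_1^{(k)}+Y_kv_2^{(k)}=\tfrac14\,[2;0;\dots;0;1].
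\]
The vector on the right lists the row sums of the kernel, as \eqref{eq:triplet} asserts, and all but two of them vanish. The kernel maps $[N;N-1;\dots;1]$ to $\frac14[2N+1;0;\dots;0]$, so \eqref{eq:decoupled} gives $H_k=2N/(2N+1)$. The values $H_0=\frac23$ and $H_1=\frac45$, obtained directly from \eqref{eq:initial} and \eqref{eq:adda}, follow the same formula.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under the assumptions (A1)--(A3) of \cite{GCL20}, we have derived the triplet representations, the nonsingular M-matrix property of the kernels and the decoupled form of the ADDA from the single reduction in Lemma~\ref{lm:sweep}. The argument makes no distinction between nonsingular, singular and critical problems, or between interior and extreme parameters. It yields the same formulae as \cite{GCL20}, so the algorithm is unchanged. The convergence of $H_k$ to $X$, which \cite{GCL20} takes from the ADDA theory in \cite{XL17}, is a separate matter that we have neither used nor reproved.

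\begin{thebibliography}{99}

\bibitem{AXY02} A.~S. Alfa, J.~Xue and Q.~Ye, \emph{Accurate computation of the smallest eigenvalue of a diagonally dominant M-matrix}, Math. Comp., 71 (2002), pp.~217--236.

\bibitem{And78} B.~D.~O. Anderson, \emph{Second-order convergent algorithms for the steady-state Riccati equation}, Internat. J. Control, 28 (1978), pp.~295--306.

\bibitem{BNP18} N.~Bean, G.~T. Nguyen and F.~Poloni, \emph{Doubling algorithms for stationary distributions of fluid queues: a probabilistic interpretation}, arXiv:1801.05981, 2018.

\bibitem{BP94} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{Guo01} C.-H. Guo, \emph{Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization for M-matrices}, SIAM J. Matrix Anal. Appl., 23 (2001), pp.~225--242.

\bibitem{Guo13} C.-H. Guo, \emph{On algebraic Riccati equations associated with M-matrices}, arXiv:1212.6461.

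\bibitem{GIM07} C.-H. Guo, B.~Iannazzo and B.~Meini, \emph{On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~1083--1100.

\bibitem{GLX06} X.-X. Guo, W.-W. Lin and S.-F. Xu, \emph{A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation}, Numer. Math., 103 (2006), pp.~393--412.

\bibitem{GCL20} Z.-C. Guo, E.~K.-W. Chu and X.~Liang, \emph{Highly accurate decoupled doubling algorithm for large-scale M-matrix algebraic Riccati equations}, arXiv:2011.00471, 2020.

\bibitem{GCLL20} Z.-C. Guo, E.~K.-W. Chu, X.~Liang and W.-W. Lin, \emph{A decoupled form of the structure-preserving doubling algorithm with low-rank structures}, arXiv:2005.08288, 2020.

\bibitem{GL21} Z.-C. Guo and X.~Liang, \emph{The intrinsic Toeplitz structure and its applications in algebraic Riccati equations}, arXiv:2111.13003, 2021.

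\bibitem{GL25} Z.-C. Guo and X.~Liang, \emph{Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations}, arXiv:2509.25942, 2025.

\bibitem{LG15} D.~Lu and C.-H. Guo, \emph{A note on algebraic Riccati equations associated with reducible singular M-matrices}, arXiv:1503.07226, 2015.

\bibitem{NP15} G.~T. Nguyen and F.~Poloni, \emph{Componentwise accurate fluid queue computations using doubling algorithms}, Numer. Math., 130 (2015), pp.~763--792.

\bibitem{Pol20} F.~Poloni, \emph{Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction}, arXiv:2005.08903, 2020.

\bibitem{Red62} R.~Redheffer, \emph{On the relation of transmission-line theory to scattering and transfer}, J. Math. and Phys., 41 (1962), pp.~1--41.

\bibitem{WWL12} W.-G. Wang, W.-C. Wang and R.-C. Li, \emph{Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~170--194.

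\bibitem{XL17} J.~Xue and R.-C. Li, \emph{Highly accurate doubling algorithms for M-matrix algebraic Riccati equations}, Numer. Math., 135 (2017), pp.~733--767.

\end{thebibliography}

\end{document}
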